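# The Price of the Grid: Learned Cartesian Masks versus Off-Grid Fourier Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Cevher learn a Fourier sub-sampling pattern for least-squares reconstruction by sorting the average spectrum of the training signals. Sorting is optimal on the Cartesian grid, but a scanner can also sample between grid points. We determine what the restriction to the grid costs. For $d$-dimensional signals, the number of grid samples needed to come within $\varepsilon$ of the error of any $n$ off-grid samples, for every signal distribution, is of exact order $(n\log(1/\varepsilon))^{2d}/\varepsilon$. If the off-grid decoder may amplify noise by at most $\kappa$, then $n^{2d}$ is replaced by an explicit function of $n$ and $\kappa$ with three regimes, and the bounds match for $\varepsilon\le 1/(2n)$. If the signals vanish on a margin of relative width $\delta$, then $\lceil n/\delta^d\rceil$ grid samples suffice with no loss at all, and this is sharp, including the constant.

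## 1. Introduction

The learning-based approach to compressive magnetic resonance imaging (MRI) chooses the sub-sampling pattern from training signals. Li and Cevher [1] observed that for the least-squares (LS) decoder this choice is easy: one keeps the frequencies of largest average normalized energy. They proved that the resulting mask is nearly as good as the best mask of the same size.

This argument relies on the Cartesian grid in two ways:

1. The objective is modular only because grid exponentials are *orthogonal*. Off the grid, the design problem is non-convex and can have a combinatorial number of spurious minimizers [5].
2. The benchmark is the best *Cartesian* mask. The guarantee says nothing about radial, spiral, or freely optimized sample locations.

We therefore ask: *how many samples does sorting need in order to compete with the best $n$ samples placed anywhere?* Our contributions are the following.

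1. We answer the question up to constant factors, in every fixed dimension and with no assumption on the signals. The answer is independent of the image size, but polynomially larger than $n$. For two-dimensional images, $n$ off-grid samples can be worth $n^4$ grid samples in order of magnitude, and never more.
2. We determine how much of this advantage survives when the off-grid decoder must be stable.
3. We show that the polynomial advantage is a boundary effect. For signals with an empty margin, a constant oversampling factor makes the best mask at least as good as every off-grid pattern. We find the optimal factor.

## 2. Review of Existing Approaches

The closest work falls into three groups.

1. *Learned sampling.* Cartesian masks are learned in [1, 2, 3], and [3] mentions non-Cartesian sampling as a possible extension. Gossard, de Gournay and Weiss list the restriction to the grid as a limitation and optimize off-grid locations [4]. In [5] they analyze the resulting landscape for linear decoders. Adcock, Gataric and Romero [6] compare uniform with dense non-uniform sampling in terms of bandwidth. These works do not compare the optimal errors for given numbers of samples.

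2. *Basis mismatch.* Off-grid exponentials leak over many grid frequencies [7]. In one dimension, Cai, Chen, Shao and Wang [8, Theorem 1.6] approximate any sum of $n$ exponentials, with relative squared error $\varepsilon$, by a multiband signal of total bandwidth $\tilde O(n^2/\varepsilon)$. They also note that Fourier series need order $n^2$ terms. This concerns signals that are exactly $n$-sparse. Passing to general signals by the triangle inequality turns $1/\varepsilon$ into $1/\varepsilon^2$. Our bounds keep $1/\varepsilon$ for arbitrary signal distributions, identify the logarithmic factors, and hold in every dimension.

3. *Reproducing filters.* Filters that leave given exponentials unchanged, and the use of Parseval's identity to get $\ell_1$ bounds from them, come from adaptive denoising [10, 11]. We borrow two constructions. Lemma 7.2(a) is the Halász–Kós construction described in [9]; see also [11, Section 2.2]. The filter in Section 7.4 is the multivariate form of Ostrovskii's Christoffel-function filter [11, Proposition 2.1].

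## 3. Data Triage off the Grid

Let $Q=\{0,\dots,L-1\}^d$ and $p=L^d$. For $\xi\in\mathbb R^d$ and $x\in\mathbb C^Q$, define
$$e_\xi(t):=p^{-1/2}e^{2\pi i\,\xi\cdot t/L},\qquad \hat x(\xi):=e_\xi^Hx .$$
Norms of $\hat x$ always refer to $(\hat x(k))_{k\in Q}$, the unitary discrete Fourier transform. A *pattern* is a finite set $\Xi\subset\mathbb R^d$. A *mask* is a pattern $\Omega\subset Q$.

Given the samples $(\hat x(\xi))_{\xi\in\Xi}$, the minimum-norm LS decoder returns $\Pi_\Xi x$, the orthogonal projection of $x$ onto $V_\Xi:=\operatorname{span}\{e_\xi:\xi\in\Xi\}$. For a mask this is the decoder of [1]. Let the signal follow a distribution $\mathbb P$ on $\mathbb C^Q\setminus\{0\}$, and put
$$R(\Xi):=\mathbb E\,\frac{\|x-\Pi_\Xi x\|_2^2}{\|x\|_2^2},\qquad R_N^\star:=\min\{R(\Omega):\Omega\subset Q,\ |\Omega|\le N\}.$$
The minimum is attained by keeping the $N$ largest of the numbers
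$$a_k^2:=\mathbb E\,\frac{|\hat x(k)|^2}{\|x\|_2^2},\qquad k\in Q .$$

We define $N_d(n,\varepsilon)$ as the least $N$ such that
$$R_N^\star\le R(\Xi)+\varepsilon \tag{1}$$
for every $L$, every $\mathbb P$, and every pattern $\Xi$ with at most $n$ points.

For $\kappa\ge1$, call $\Xi$ *$\kappa$-stable* if $\|\sum_{\xi\in\Xi}c_\xi e_\xi\|_2^2\ge\|c\|_2^2/\kappa$ for all $c$. The LS decoder then amplifies the energy of measurement errors by at most $\kappa$. Masks are $1$-stable. We write $N_d(n,\kappa,\varepsilon)$ for the least $N$ when (1) is required only for $\kappa$-stable patterns.

**On other decoders.** Back-projection with any density compensation and Tikhonov regularization also return elements of $V_\Xi$ (cf. [5, Proposition 3]). Their error is at least $R(\Xi)$, so our upper bounds hold against them too.

Below, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $d$, unless stated otherwise.

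## 4. Performance Analysis

One might hope to replace each off-grid sample by a few of its grid neighbors, which would make $N_d$ linear in $n$. The first theorem shows that this fails.

**Theorem 4.1.** *For all $n\ge1$ and $0<\varepsilon\le1/2$,*
$$N_d(n,\varepsilon)\asymp\frac{\big(n\log(1/\varepsilon)\big)^{2d}}{\varepsilon}.$$

The lower bound uses a single deterministic signal, and samples that all lie on one diagonal line. Those samples are badly conditioned. The next theorem shows how the advantage grows with the conditioning.

**Theorem 4.2.** *For $n\ge1$ and $\kappa\ge1$, let*
$$\Gamma:=\min\Big\{\,n\kappa,\ \ n^d\log^d\!\big(2+\kappa/n^{d-1}\big),\ \ n^{2d}\Big\}.$$
*Then for all $0<\varepsilon\le1/2$,*
$$c\,\Gamma\,\frac{\log^{2d}(1/\varepsilon)}{\varepsilon}\le N_d(n,\kappa,\varepsilon)\le C\,\Gamma\,\frac{\log^{2d}(n/\varepsilon)}{\varepsilon}.$$
*In particular, the bounds match when $\varepsilon\le1/(2n)$.*

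For $d=2$, the factor $\Gamma$ grows linearly in $\kappa$ until it reaches $n^2$ at $\kappa\approx n$. It then grows like $n^2\log^2(\kappa/n)$, and reaches $n^4$ only when $\kappa$ is exponential in $n$.

An imaged object often lies strictly inside the field of view. For an integer $0\le w<L/2$, say that $x$ has *margin* $w$ if it vanishes outside $\{w,\dots,L-1-w\}^d$. Put $\delta:=(w+1)/L$.

**Theorem 4.3.** *If $x\sim\mathbb P$ has margin $w$ almost surely, then every pattern $\Xi$ with at most $n$ points satisfies*
$$R_N^\star\le R(\Xi)\qquad\text{for }N=\lceil n/\delta^d\rceil .$$
*This is sharp in two senses.*

*(a) For every $L$ and $w$, no smaller $N$ works when $n=(w+1)^d$.*

*(b) Let $\delta_0\in(0,1/2)$ and $\eta>0$. There are $L,w$ with $|\delta-\delta_0|<\eta$, a signal with margin $w$, and a pattern $\Xi$ with $n<\eta p$ points, such that every mask with $R(\Omega)\le R(\Xi)$ has at least $(1-\eta)n/\delta^d$ points.*

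Let $\Omega_m$ be the mask of size $N$ obtained by sorting the average normalized spectrum of $m$ i.i.d. training signals. Proposition 4.1 of [1] bounds $R(\Omega_m)-R_N^\star$ by the square root below, which gives the following.

**Corollary 4.4.** *If $N_d(n,\varepsilon)\le N\le p$, then with probability at least $1-\beta$,*
$$R(\Omega_m)\le\inf_{|\Xi|\le n}R(\Xi)+\varepsilon+\sqrt{\frac2m\Big[\log\binom pN+\log\frac2\beta\Big]}.$$
*For signals with margin $w$, the same holds with $\varepsilon=0$ whenever $n/\delta^d\le N\le p$.*

Since $\mathbb P$ may be the empirical measure, the theorems also show that sorting is a bicriteria approximation algorithm for the noiseless LS design problem of [5].

## 5. An Exact Example

The following example proves Theorem 4.3(a). Put $M=L-w$ and
$$v_0(t):=e^{2\pi i\alpha t/L}\prod_{s=0}^{w-1}\big(e^{2\pi it/M}-e^{2\pi is/M}\big). \tag{2}$$
This is a combination of $w+1$ exponentials. It vanishes at an integer $t$ exactly when $t\bmod M\in\{0,\dots,w-1\}$. Hence its restriction to $\{0,\dots,L-1\}$ is nonzero and has margin $w$.

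The Fourier transform of this restriction is a nonzero trigonometric polynomial, translated by $\alpha$. We choose $\alpha$ so that it has no zero on the grid. The $d$-fold tensor power of $v_0$ is then recovered exactly from $n=(w+1)^d$ off-grid samples. On the grid, exact recovery takes all $p=n/\delta^d$ samples.

For instance, take the $320\times320$ format of [1] and $w=79$. There is an image with this margin that LS recovers exactly from $6.25\%$ sampling off the grid, and from nothing less than $100\%$ sampling on it.

## 6. Discussions

For the LS decoder, leaving the grid gains more than a constant factor only when the signals come close to the boundary of the field of view. At a fixed tolerance $\varepsilon$, a gain polynomial in $n$ also requires noise amplification that is at least polynomial in $n$.

These are worst-case statements, and the gain on real images may be much smaller. They do not cover decoders that exploit a known support or a sparsity prior, and they ignore hardware constraints on trajectories. One gap remains: for large $\varepsilon$, we have not determined whether $\log(n/\varepsilon)$ in Theorem 4.2 can always be replaced by $\log(1/\varepsilon)$.

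## 7. Proofs

### 7.1 Two lemmas

The first lemma reduces (1) to an inequality for exponential sums.

**Lemma 7.1.** *Let $\ell\ge1$ and $q=1+1/(2\ell+1)$. Suppose that $\|\hat v\|_q\le M\|v\|_2$ for all $v\in V_\Xi$. Then (1) holds for every $\mathbb P$ whenever $N\ge 8M^2(8M/\varepsilon)^{2/\ell}/\varepsilon$.*

*Proof.* We may assume $N\le p$. Let $z$ be a circular complex Gaussian vector with covariance $\mathbb E\,xx^H/\|x\|_2^2$. Put $v=\Pi_\Xi z$ and $b_k=(\mathbb E|\hat v(k)|^2)^{1/2}$. Each $\hat v(k)$ is Gaussian, so $b_k\le2\,\mathbb E|\hat v(k)|$. Therefore
$$\|b\|_q^q\le2^q\,\mathbb E\|\hat v\|_q^q\le(2M)^q\,\mathbb E\|z\|_2^q\le(2M)^q .$$
Also $\mathbb E|\hat z(k)|^2=a_k^2$, so the triangle inequality in each coordinate gives
$$R(\Xi)=\mathbb E\|\hat z-\hat v\|_2^2\ge\|a-b\|_2^2 .$$

Define $s>0$ by $(2M)^qs^{2-q}=(\varepsilon/4)^2$. Write $b=b'+b''$, where $b'$ keeps the entries larger than $s$. Then
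$$\|b''\|_2\le\varepsilon/4,\qquad \|b'\|_1\le(2M)^qs^{1-q}=2M(8M/\varepsilon)^{1/\ell}.$$
Since $\|a\|_2=1$ and $b',b''$ have disjoint supports, $\|a-b\|_2^2\ge\|a-b'\|_2^2-\varepsilon/2$.

Let $\Omega$ index the $N$ largest $a_k$, and let $\tau$ be the smallest of these. For $k\notin\Omega$ we have $(a_k-b_k')^2\ge a_k^2-2\tau b_k'$. For $k\in\Omega$ we have $(a_k-b_k')^2\ge\tau^2-2\tau b_k'$: either $b_k'\le\tau\le a_k$, or the right-hand side is non-positive. Summing,
$$\|a-b'\|_2^2\ge R_N^\star+N\tau^2-2\tau\|b'\|_1\ge R_N^\star-\|b'\|_1^2/N\ge R_N^\star-\varepsilon/2 .\qquad\square$$

The second lemma supplies one-sided filters.

**Lemma 7.2.** *Let $|\zeta_1|=\dots=|\zeta_n|=1$, $L\ge2$ and $T=\lfloor L/2\rfloor$. Consider polynomials $H(z)=1-\sum_{s=1}^T\varphi_sz^s$.*

*(a) If $L\ge8n^2$, there is such an $H$ that vanishes at every $\zeta_j$, with $|H|\le e$ on the unit circle and $L\|\varphi\|_2^2\le96n^2$.*

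*(b) If $\gamma\ge1$ and $L\ge n\log(1+\gamma)$, there is such an $H$ with*
$$L\|\varphi\|_2^2\le8n\log(1+\gamma),\qquad\max_j|H(\zeta_j)|^2\le4\log(1+\gamma)/\gamma .$$

*Proof.* We use $e^y\le1+4y$ for $0\le y\le2$.

(a) By Halász's lemma (see [9, Section 1]), for every $k\ge1$ there is a polynomial $h$ of degree at most $k$ with $h(0)=1$, $h(1)=0$, and $|h|\le e^{2/k}$ on the unit circle. Take $k=\lfloor T/n\rfloor\ge T/(2n)$ and $H(z)=\prod_jh(z/\zeta_j)$. Then $|H|\le e^{4n^2/T}\le e$ on the circle. Parseval's identity gives $\|\varphi\|_2^2\le e^{8n^2/T}-1\le32n^2/T$, and $T\ge L/3$.

(b) We use the determinant argument of Szegő's prediction theory. For a probability vector $\lambda$, let $\mu$ be normalized arc length plus a point mass $\gamma n\lambda_j/(T+1)$ at each $\zeta_j$. Put
$$J(\varphi,\lambda):=\int|H|^2d\mu=1+\|\varphi\|_2^2+\frac{\gamma n}{T+1}\sum_j\lambda_j|H(\zeta_j)|^2 .$$
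The Gram matrix of $1,z,\dots,z^T$ in $L^2(\mu)$ is the identity plus a positive semidefinite matrix of rank at most $n$ and trace $\gamma n$. Its determinant is thus at most $(1+\gamma)^n$.

The determinant is also the product, over $0\le s\le T$, of the squared distances from $z^s$ to $\operatorname{span}\{z^{s+1},\dots,z^T\}$. Multiplication by $z$ is an isometry, so each factor is at least $\min_\varphi J$. Hence
$$\min_\varphi J(\varphi,\lambda)\le(1+\gamma)^{n/(T+1)}\le1+\frac{4n\log(1+\gamma)}{T+1}.$$
The function $J$ is convex in $\varphi$ and affine in $\lambda$, and the minimizers lie in a fixed ball. By the minimax theorem, a single $\varphi$ satisfies this bound for every $\lambda$. Both claims follow. $\square$

### 7.2 Proof of the upper bounds in Theorems 4.1 and 4.2

*Truncation to a box.* Let $B\subset Q$ be a product of intervals, and let $q$ be as in Lemma 7.1. We claim that for all $g\in\mathbb C^Q$ and $\xi\in\mathbb R^d$,
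$$\|\widehat{1_Bg}\|_q\le C\ell^d\|\hat g\|_q,\qquad\|\widehat{1_Be_\xi}\|_q\le C\ell^d. \tag{3}$$
Both bounds tensorize, so let $d=1$ and $B=\{t_0,\dots,t_1-1\}$. The second follows from
$$|\widehat{1_Be_\xi}(k)|\le\min\{1,\,1/\operatorname{dist}(k-\xi,L\mathbb Z)\}.$$

For the first, consider the matrix of $\hat g\mapsto\widehat{1_Bg}$. Its diagonal entries are at most $1$. Its entry at offset $0<|u|<L$ is $e^{-2\pi iut_0/L}-e^{-2\pi iut_1/L}$ times
$$\frac1{L(1-e^{-2\pi iu/L})}=\frac1{2\pi i}\Big(\frac1u+\frac1{u-L}+\frac1{u+L}\Big)+O(1/L).$$
So it is a matrix with bounded absolute row and column sums, plus six modulated submatrices of the discrete Hilbert transform. That transform has kernel $1/(\pi u)$ and norm $\tan(\pi/(2q))\le C\ell$ on $\ell_q(\mathbb Z)$ [12]. This proves (3).

*Filtering toward the center.* The case $L=1$ is trivial, so let $L\ge2$. Split $\{0,\dots,L-1\}$ into $I_{+1}=\{0,\dots,\lceil L/2\rceil-1\}$ and its complement $I_{-1}$. This splits $Q$ into $2^d$ boxes $B_\sigma=\prod_\nu I_{\sigma_\nu}$, with $\sigma\in\{\pm1\}^d$.

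Fix $\sigma$. For each coordinate $\nu$, apply Lemma 7.2 to the points $e^{2\pi i\sigma_\nu\xi_\nu/L}$, $\xi\in\Xi$, to obtain $H_\nu$ with coefficients $\varphi^{(\nu)}$. For $t\in B_\sigma$, the linear functional
$$v\mapsto\sum_{s\in\{1,\dots,T\}^d}\Big(\prod_\nu\varphi^{(\nu)}_{s_\nu}\Big)\,v(t_1+\sigma_1s_1,\dots,t_d+\sigma_ds_d)$$
reads only entries in $Q$. For every $\xi\in\mathbb R^d$ it sends $e_\xi$ to $\psi(\xi)e_\xi(t)$, where
$$\psi(\xi)=\prod_\nu\big(1-H_\nu(e^{2\pi i\sigma_\nu\xi_\nu/L})\big).$$

Let $v=\sum_{\xi\in\Xi}c_\xi e_\xi=\sum_{k\in Q}\hat v(k)e_k$ be a unit vector. Applying the functional to both expansions gives
$$v=g+\sum_{\xi\in\Xi}(1-\psi(\xi))\,c_\xi e_\xi\quad\text{on }B_\sigma,\qquad\text{where }\hat g(k):=\psi(k)\hat v(k). \tag{4}$$
By Cauchy–Schwarz and Parseval,
$$\|\hat g\|_1^2\le\sum_{k\in Q}|\psi(k)|^2=\prod_\nu L\|\varphi^{(\nu)}\|_2^2. \tag{5}$$

*Theorem 4.1.* If $L<8n^2$, the full grid has at most $Cn^{2d}$ points and zero error. Otherwise use Lemma 7.2(a). The sum in (4) vanishes, $\|\hat g\|_1\le Cn^d$ by (5), and $\|\hat g\|_2\le C$ because $\psi$ is bounded. Hölder's inequality gives $\|\hat g\|_q\le Cn^{d\ell/(\ell+1)}$. Applying (3) and summing over the boxes,
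$$\|\hat v\|_q\le C\ell^dn^{d\ell/(\ell+1)} .$$
Take $\ell=\log(2/\varepsilon)$. Lemma 7.1 shows that $N\ge Cn^{2d}\ell^{2d}/\varepsilon$ suffices.

*Theorem 4.2.* If $\Gamma=n^{2d}$, use the bound just proved. In the other two cases we show that
$$\|\hat v\|_q\le C\ell^d\sqrt\Gamma. \tag{6}$$
Stability gives $\|c\|_1^2\le n\kappa$. If $\Gamma=n\kappa$, then (6) follows from the second bound in (3) with $B=Q$.

Now let $\Gamma=(n\log(1+\gamma))^d$, where $\gamma=1+\kappa/n^{d-1}$. If $L<n\log(1+\gamma)$, take the full grid. Otherwise use Lemma 7.2(b). Then $\|\hat g\|_1^2\le C\Gamma$ by (5). At the prescribed points $|H_\nu|\le2$, so $|1-\psi(\xi)|^2\le C\log(1+\gamma)/\gamma$ on $\Xi$. Hence
$$\Big(\sum_{\xi\in\Xi}|1-\psi(\xi)|\,|c_\xi|\Big)^2\le Cn\kappa\,\frac{\log(1+\gamma)}\gamma\le Cn^d\log(1+\gamma)\le C\Gamma .$$
Now (3) and (4) give (6).

Finally, apply Lemma 7.1 with $M=C\ell^d\sqrt\Gamma$ and $\ell=\log(2n/\varepsilon)$. Since $\Gamma\le n^{2d}$, the factor $(8M/\varepsilon)^{2/\ell}$ is bounded. $\square$

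### 7.3 Proof of the lower bounds in Theorems 4.1 and 4.2

It suffices to treat Theorem 4.2, because $\Gamma=n^{2d}$ for large $\kappa$. We first work in $L^2([0,1]^d)$, with $E_\xi(y)=e^{2\pi i\xi\cdot y}$ and $\tilde u(k)=\int u\overline{E_k}$. Write $\mathbf 1=(1,\dots,1)$.

A *spike of scale $K\ge1$* is a pattern $\Xi_0$, together with a unit vector $u\in\operatorname{span}\{E_\xi:\xi\in\Xi_0\}$, such that
$$\sup_{k\in\mathbb Z^d}|\tilde u(k)|\le CK^{-d/2},\qquad|\tilde u(k)|\ge\frac{cK^{d/2}}{k_1\cdots k_d}\quad\text{if }\min_\nu k_\nu\ge CK. \tag{7}$$
By direct integration, the single tone $u=E_{-\mathbf 1/2}$ is a spike of scale $1$.

**Lemma 7.3.** *There is $A=A(d)\ge1$ with the following property. For every integer $r\ge1$ and real $a\in[1,r]$, there is a spike of scale $K=ra$ with $|\Xi_0|\le Ar$, such that the Gram matrix of $(E_\xi)_{\xi\in\Xi_0}$ has all eigenvalues at least $2r^{1-d}e^{-Aa}$.*

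*Proof.* Put $s=a/(2r)$, $\omega=\pi-s$ and $D=4dr$. Let $U_{r-1}$ be the Chebyshev polynomial of the second kind, and define
$$f(\theta)=\big(U_{r-1}(z)/r\big)^{2d+2},\qquad z=\frac{\sin(\theta/2)}{\sin(\omega/2)} .$$
This is a trigonometric polynomial of degree at most $D$. It satisfies $0\le f\le1$ on $[-\omega,\omega]$ and $f(\pm\omega)=1$. Set
$$\theta(y)=\omega\Big(\frac2d\,\mathbf 1\cdot y-1\Big),\qquad h(y)=f(\theta(y)),\qquad u=\frac{hE_{-\mathbf 1/2}}{\|h\|_2}.$$
The frequencies of $u$ lie in $\Xi_0=\{(j\omega/(\pi d)-1/2)\mathbf 1:|j|\le D\}$.

*Derivatives.* Videnskii's inequality [13] states that if $4D^2>3\tan^2(\omega/2)+1$, then every real trigonometric polynomial $g$ of degree at most $D$ satisfies
$$\max_{[-\omega,\omega]}|g'|\le2D^2\cot(\omega/2)\max_{[-\omega,\omega]}|g| .$$
Here $\tan(\omega/2)\le4r$ and $\cot(\omega/2)\le s$. Iterating, $|\partial^\alpha h|\le(CK)^{|\alpha|}$ on the cube for every multi-index $\alpha$. Since $h(0)=1$, it follows that $\|h\|_2^2\ge cK^{-d}$.

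*Concentration.* On $[-\omega,\omega]$ we have $|U_{r-1}(z)|\le(1-z^2)^{-1/2}$ and
$$1-z^2\ge\sin\frac{\omega-|\theta|}2\,\sin\frac{\omega+|\theta|}2\ge cs(\omega-|\theta|).$$
So $f(\theta)\le\min\{1,(cK(\omega-|\theta|))^{-d-1}\}$. For uniform $y$, the density of $\theta(y)$ is $\asymp(\omega-|\theta|)^{d-1}$. Integrating gives $\|h\|_2^2\le\|h\|_1\le CK^{-d}$. The first bound in (7) follows from $|\tilde u(k)|\le\|h\|_1/\|h\|_2$.

*Fourier coefficients.* Put $\chi_\nu=2\pi i(k_\nu+1/2)$, so that $e^{-\chi_\nu}=-1$. If $\min_\nu k_\nu\ge CK$ with $C$ large, repeated integration by parts gives the convergent expansion
$$\|h\|_2\,\tilde u(k)=\frac1{\chi_1\cdots\chi_d}\sum_{\alpha}\ \sum_{y\in\{0,1\}^d}\frac{\partial^\alpha h(y)}{\chi^\alpha}.$$
The terms with $\alpha=0$ sum to at least $1$, because $h\ge0$ and $h(0)=1$. By the derivative bounds, the other terms have total modulus at most $1/2$. This proves the second bound in (7).

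*Gram matrix.* A combination of the $E_\xi$, $\xi\in\Xi_0$, with unit coefficient vector has modulus $|g(\theta(y))|$. Here $g$ is a trigonometric polynomial of degree at most $D$ with $\int_{-\pi}^\pi|g|^2=2\pi$. By the density estimate, the squared norm of the combination is at least $cs^{d-1}\mathcal E$, where $\mathcal E=\int_{|\theta|\le\pi-2s}|g|^2$.

Let $F(\theta)=\int_{\theta-2s}^{\theta+2s}|g|^2$. The even part of $F$ is a polynomial of degree at most $4D$ in $\sin(\theta/2)$. It is bounded by $\mathcal E$ where $|\sin(\theta/2)|\le\cos2s$. Chebyshev's bound on the growth of a polynomial outside an interval gives
$$F(\pi)\le(\sec2s+\tan2s)^{4D}\mathcal E\le e^{32da}\mathcal E .$$
Since $\mathcal E+F(\pi)=2\pi$, we get $\mathcal E\ge e^{-32da}$. As $s\ge1/(2r)$ and $a\ge1$, a large enough $A$ absorbs the remaining constants. $\square$

*Choice of parameters.* We now select a spike and a number $G$ of copies, with $G|\Xi_0|\le n$ and
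$$\Lambda:=GK^d\ge c\,\Gamma .$$
If $n<A$ or $\kappa\le e^A$, then $\Gamma\le Cn$, and we take the single tone and $G=n$. Otherwise put $r_0=\lfloor n/A\rfloor$, and use Lemma 7.3 with $G=\lfloor n/(Ar)\rfloor$ and the following parameters.

- If $\kappa<r_0^{d-1}e^A$, which forces $d\ge2$, take $a=1$ and $r=\lfloor(\kappa e^{-A})^{1/(d-1)}\rfloor$. Then $\Lambda\ge cnr^{d-1}\ge cn\kappa$.
- If $\kappa\ge r_0^{d-1}e^A$, take $r=r_0$ and $a=\min\{r,A^{-1}\log(\kappa/r^{d-1})\}$. Then $\Lambda\ge c(na)^d$, and $a\ge c\min\{n,\log(2+\kappa/n^{d-1})\}$.

In both cases the eigenvalues of the Gram matrix are at least $2/\kappa$.

*Discretization.* For a large integer $Z$, let $\Xi=\bigcup_{0\le j<G}(\Xi_0+jZ\mathbf 1)$. Let $v\in V_\Xi$ be the normalization of $t\mapsto u(t/L)\sum_jE_{jZ\mathbf 1}(t/L)$.

Let $L\to\infty$ and then $Z\to\infty$. By convergence of Riemann sums and the Riemann–Lebesgue lemma, the Gram matrix of $(e_\xi)_{\xi\in\Xi}$ tends to a block-diagonal matrix with $G$ copies of the Gram matrix of the spike. Hence $\Xi$ is eventually $\kappa$-stable. (For the single tone, the Gram matrix is eventually exactly the identity.) In the same limit,
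$$\hat v(k+jZ\mathbf 1)\to G^{-1/2}\tilde u(k)\qquad\text{for each fixed }k\in\mathbb Z^d,\ 0\le j<G. \tag{8}$$
For a finite $S_0\subset\mathbb Z^d$, write $S=\bigcup_j(S_0+jZ\mathbf 1)$. We always take $Z$ and $L$ large after choosing $S_0$. The $G|S_0|$ points of $S$ are then distinct modulo $L$, and we regard $S$ as a subset of $Q$.

*Small $\varepsilon$.* Let $\varepsilon\le\varepsilon_0(d)$, with $\varepsilon_0(d)$ small enough for the estimates below. Take
$$S_0=\{k:K\varepsilon^{-3/(2d)}\le k_\nu\le K\varepsilon^{-2/d}\text{ for all }\nu\}.$$
By (7) and (8), $|\hat v|\ge b$ on $S$, where $b_{k+jZ\mathbf 1}:=cG^{-1/2}K^{d/2}/(k_1\cdots k_d)$. These numbers satisfy
$$\max b\le C\Lambda^{-1/2}\varepsilon^{3/2},\qquad\|b\|_1\asymp\Lambda^{1/2}\log^d(1/\varepsilon),\qquad|S|\le\Lambda\varepsilon^{-2}.$$
Put $\tau=4\varepsilon/\|b\|_1$. Then $\max b\le\tau$ and $|S|\tau^2\le1$.

Define $x$ by increasing the modulus of $\hat v(k)$ by $\tau$ for each $k\in S$, keeping the phases and all other coefficients. Then $\|x\|_2\le2$, and
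$$\|x-\Pi_\Xi x\|_2^2\le\|x-v\|_2^2=|S|\tau^2 .$$
On the other hand, every mask with $|\Omega|\le\|b\|_1^2/(16\varepsilon)$ satisfies
$$\|x-\Pi_\Omega x\|_2^2\ge\sum_{k\in S\setminus\Omega}(\tau^2+2\tau b_k)\ge|S|\tau^2+2\tau\|b\|_1-3|\Omega|\tau^2\ge|S|\tau^2+5\varepsilon .$$
If $\mathbb P$ is the point mass at $x$, then $R(\Omega)\ge R(\Xi)+5\varepsilon/4$. Therefore
$$N_d(n,\kappa,\varepsilon)>\frac{\|b\|_1^2}{16\varepsilon}\ge c\,\Gamma\,\frac{\log^{2d}(1/\varepsilon)}\varepsilon .$$

*Large $\varepsilon$.* For $\varepsilon_0<\varepsilon\le1/2$, it suffices to show $N_d(n,\kappa,\varepsilon)\ge c\Lambda$. Choose $S_0$ with $\sum_{k\in S_0}|\tilde u(k)|^2>3/4$, and take $x=v$, so that $R(\Xi)=0$. By (7) and (8), $|\hat v|^2\le C/\Lambda$ on $S$. Thus $R(\Omega)>3/4-C|\Omega|/\Lambda$, and $R(\Omega)\le1/2$ forces $|\Omega|\ge c\Lambda$. $\square$

### 7.4 Proof of Theorem 4.3

*The inequality.* Let $W=\{0,\dots,w\}^d$, and let $e^W_\xi\in\mathbb C^W$ be the restriction of $e_\xi$ to $W$, rescaled to unit norm. Let $\Pi^W$ be the orthogonal projection onto $\operatorname{span}\{e^W_\xi:\xi\in\Xi\}$. Following [11], define $\rho$ and $\varphi$ by
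$$\rho(\xi):=\|\Pi^We^W_\xi\|_2^2=\sum_{s\in\{-w,\dots,w\}^d}\varphi(s)e^{-2\pi i\xi\cdot s/L}.$$
Then $0\le\rho\le1$, and $\rho=1$ on $\Xi$. Since $\sum_{k\in Q}e_k^W(e_k^W)^H=\delta^{-d}I$, we also have
$$\sum_{k\in Q}\rho(k)=\delta^{-d}\operatorname{tr}\Pi^W\le N .$$

Suppose that $x$ has margin $w$. The convolution $\varphi*x$ on $\mathbb Z^d$ is then supported in $Q$, so $\widehat{\varphi*x}(\xi)=\rho(\xi)\hat x(\xi)$ for *every* real $\xi$. In particular, $x$ and $\varphi*x$ have the same samples on $\Xi$. Therefore
$$\|\Pi_\Xi x\|_2^2=\|\Pi_\Xi(\varphi*x)\|_2^2\le\|\varphi*x\|_2^2=\sum_{k\in Q}\rho(k)^2|\hat x(k)|^2 .$$
Normalizing and taking expectations gives $1-R(\Xi)\le\sum_k\rho(k)^2a_k^2$. The weights $\rho(k)^2$ lie in $[0,1]$ and sum to at most $N$. So the right-hand side is at most the sum of the $N$ largest $a_k^2$, which is $1-R_N^\star$.

*Sharpness.* Part (a) was proved in Section 5. For (b), fix integers $1\le w_0<L_0/2$. Implied constants may now depend on them. Let $v_0$ be the function (2) for $(L_0,w_0)$, regarded as a function on $\mathbb R$. Let $u_0(y)=\sum_{k=0}^{L_0-1}c_ke^{2\pi iky/L_0}$ agree with $v_0$ at $0,\dots,L_0-1$. By the choice of $\alpha$, every $c_k$ is nonzero.

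For integers $J\ge B\ge1$, put $L=L_0J$, $w=w_0J$ and $\Delta(y)=(BL)^{-1/2}\sum_{j=0}^{B-1}e^{2\pi ijy}$. For $0\le t<L$ and $y=t/J-1/2$, define
$$x(t)=v_0(\lfloor t/J\rfloor)\Delta(y),\qquad v(t)=v_0(y)\Delta(y),\qquad u(t)=u_0(y)\Delta(y).$$
These signals have the following properties.

- The signal $x$ has margin $w$.
- The signal $v$ is a combination of $(w_0+1)B$ exponentials.
- The signal $u$ has exactly $L_0B$ nonzero grid coefficients, each of modulus $\asymp B^{-1/2}$.

The integer $\lfloor t/J\rfloor$ is a nearest integer to $y$, and $|\Delta(y)|\operatorname{dist}(y,\mathbb Z)\le(BL)^{-1/2}$. Since $v_0$ and $u_0$ are Lipschitz, the three signals are within $O(B^{-1/2})$ of each other in $\ell_2$, uniformly in $J$. They have norm $\asymp1$ for large $B$. Both facts persist for their $d$-fold tensor powers, which we denote by the same letters.

Let $\mathbb P$ be the point mass at $x$, and let $\Xi$ consist of the $n=((w_0+1)B)^d$ frequencies of $v$. Then $R(\Xi)=O(1/B)$. If $R(\Omega)\le R(\Xi)$, then $\|u-\Pi_\Omega u\|_2^2=O(1/B)$. So $\Omega$ misses only $O(B^{d-1})$ of the $(L_0B)^d$ frequencies of $u$. Since $\delta\ge w_0/L_0$,
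$$\frac{|\Omega|\,\delta^d}{n}\ge\Big(\frac{w_0}{w_0+1}\Big)^d-O(1/B).$$
Choose $w_0$ large with $w_0/L_0$ close to $\delta_0$, then $B$ large. Finally choose $J$ so large that $n<\eta p$ and $|\delta-\delta_0|<\eta$. $\square$

## References

[1] Y.-H. Li and V. Cevher, "Learning data triage: Linear decoding works for compressive MRI," arXiv:1602.00734, 2016.

[2] L. Baldassarre, Y.-H. Li, J. Scarlett, B. Gözcü, I. Bogunovic and V. Cevher, "Learning-based compressive subsampling," arXiv:1510.06188, 2015.

[3] B. Gözcü et al., "Learning-based compressive MRI," arXiv:1805.01266, 2018.

[4] A. Gossard, F. de Gournay and P. Weiss, "Off-the-grid data-driven optimization of sampling schemes in MRI," arXiv:2010.01817, 2020.

[5] A. Gossard, F. de Gournay and P. Weiss, "Spurious minimizers in non uniform Fourier sampling optimization," arXiv:2207.10323, 2022.

[6] B. Adcock, M. Gataric and J. L. Romero, "Computing reconstructions from nonuniform Fourier samples: Universality of stability barriers and stable sampling rates," arXiv:1606.07698, 2016.

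[7] Y. Chi, L. L. Scharf, A. Pezeshki and A. R. Calderbank, "Sensitivity to basis mismatch in compressed sensing," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[8] D. Cai, X. Chen, X. Shao and Y. Wang, "Learning Fourier-sparse signals and multiband signals," arXiv:2609.02977, 2026.

[9] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

[10] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[11] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, version of June 2026.

[12] R. Bañuelos and M. Kwaśnicki, "On the $\ell^p$-norm of the discrete Hilbert transform," *Duke Math. J.*, vol. 168, 2019.

[13] V. S. Videnskii, "Extremal estimate for the derivative of a trigonometric polynomial on an interval shorter than its period," *Dokl. Akad. Nauk SSSR*, vol. 130, no. 1, pp. 13–16, 1960.
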